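# Optimal ordering of high-dimensional heteroscedastic data for PCA with limited memory

Claude

*Autonomous unpublished manuscript*

## Abstract

When samples of different quality are read once by an algorithm that cannot store them, the order of reading affects what Principal Component Analysis (PCA) can recover. This paper determines the best order. We consider a fixed number of components in Gaussian noise with finitely many noise levels, known model parameters, and a number of samples proportional to the dimension $d$. The learner starts from a pilot estimate with any fixed positive recovery. It keeps $o(d^2)$ bits, has unlimited computing time, and may choose the order adaptively. We obtain the exact asymptotic optimum over all orders and all such learners, and we characterize the orders that attain it. Reading the cleanest samples first is always optimal if and only if a scalar function of the coefficient distribution is monotone. This holds for Gaussian and Rademacher coefficients. For bounded coefficients with squared skewness above $2$ and sufficiently noisy data, it is instead the worst order, and reading the noisiest first is the best. With $L$ noise levels, shuffling costs a factor of exactly $L$ in data in the worst case: with any smaller factor, it can reduce nearly perfect recovery to nearly none for every such learner.

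## 1. Introduction

PCA estimates a low-dimensional subspace from noisy samples, and in many datasets the noise variance differs from one sample to another. Hong, Balzano and Fessler [10] computed the high-dimensional limit of PCA for such heteroscedastic data. They used it to ask what a sample of given quality is worth, and when adding noisier samples helps. Their analysis assumes that the whole dataset can be held at once.

This paper studies the worth of a sample when the data are read once and the sample covariance matrix is too large to store. The worth then depends on how much is already known when the sample arrives. The dependence differs between noise levels, so the order of the samples becomes part of the estimation problem.

### 1.1. Heteroscedastic data streams

Suppose that a few precise measurements and many imprecise ones are to be passed through a streaming algorithm. The precise ones could go first, so that the others can be interpreted better. They could go last, to refine an estimate that is already good. They could also be shuffled in with the rest, as is customary.

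Comparing these choices for one algorithm does not settle the matter, because the result may reflect a weakness of that algorithm. For stochastic gradient descent on a convex problem with two noise levels, the better order reverses when the learning rate is changed [21]. We therefore optimize over the order and the algorithm together, subject only to a limit on memory.

### 1.2. Contributions of this paper

We use the real-valued model of [10] with Gaussian noise, known parameters, and coefficients with a finite fourth moment. The learners make one pass, keep $o(d^2)$ bits, and start from a pilot estimate.

1. We find the best asymptotic recovery over all orders and learners (Theorem 2). Every noise level can be given a price, and an order is optimal exactly when it uses all the data and always reads a source with the largest current information per unit price. Choosing the order adaptively gives no advantage.
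2. We characterize the coefficient distributions for which the cleanest samples should always come first (Theorem 3). For sufficiently skewed bounded coefficients, the best order can be the reverse, or can begin and end with noisy samples.
3. We show that the worst-case cost of shuffling $L$ noise levels is a factor of exactly $L$ in data (Theorem 4). The extremal examples have widely separated noise levels and a weak pilot, all independent of $d$.

These results rest on a bound that holds along the realized order of any such learner, even when that order depends on the data (Theorem 1).

### 1.3. Relationship to previous works

Without a memory limit the order is irrelevant. In that setting, optimal weights for heteroscedastic PCA were derived in [11], and information-theoretic limits for rank one in [3]. A streaming algorithm for heteroscedastic PCA is given in [8]. Homoscedastic streaming algorithms are analyzed in [15, 23], among many other works.

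The ordering of training data is studied under the name curriculum learning [4], with mixed empirical findings [24]. The closest theoretical works concern gradient methods. Besides [21], Saglietti, Sarao Mannelli and Saxe [19] compare easy-first and hard-first training in a teacher–student model, where they attribute the advantage of hard-first training to suboptimal tuning. Mignacco and Mori [14] optimize curricula for gradient dynamics by optimal control, and Abbe, Cornacchia and Lotfi [1] prove an advantage for gradient training on parities. Our comparisons hold for the best learner under each order.

For a single noise level, the differential equation (3) below is the learning curve of Van den Broeck and Reimann [22]. They obtained it by optimizing within a family of rules that update one vector. Our matching learner is a mini-batch form of their rule, related also to [13], and we claim no novelty for it.

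Memory lower bounds are known for parity learning [18], regression [16, 20], tensor PCA [5], adversarial PCA streams [17] and sparse PCA detection [7]; see also [25]. Comparing two orders of the same data requires the exact limiting recovery, which bounds on the order of magnitude do not provide. Our proof measures the memory by its Fisher information, as in [2]. It also uses the standard devices of posterior replicas and of weak Gaussian side observations that reduce posterior correlations [6].

### 1.4. Organization of the paper

Section 2 gives the model and the four theorems. Section 3 examines how the conclusions depend on the parameters. Sections 4–7 contain the proofs, and Section 8 discusses limitations and extensions.

## 2. Main results

### 2.1. Model for heteroscedastic streams

There are $L$ sources with noise standard deviations $0<\sigma_1<\dots<\sigma_L$. Source $\ell$ holds $n_\ell=\lfloor c_\ell d\rfloor$ independent samples, where $c_\ell>0$. Each has the form
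$$
y=\sum_{j=1}^k\theta_jz_ju_j+\sigma_\ell\,\varepsilon\in\mathbb R^d. \tag{1}
$$
Here:

- $U=(u_1,\dots,u_k)$ has orthonormal columns, and $\theta_1,\dots,\theta_k>0$;
- the coefficients are iid copies of a variable $z$ with $\mathrm Ez=0$, $\mathrm Ez^2=1$ and $\mathrm Ez^4<\infty$;
- $\varepsilon\sim\mathcal N(0,I_d)$ is independent of the coefficients.

The learner also receives a *pilot* $v_j=\sqrt{s_0d}\,u_j+g_j$ for each $j$, where $s_0>0$ and the $g_j$ are independent standard normal vectors. The *recovery* of a unit vector $\hat u_j$ is $\langle\hat u_j,u_j\rangle^2$. The normalized pilot has asymptotic recovery $q_0=s_0/(1+s_0)$. Only $U$ is unknown. The other parameters, including the law of $z$, are fixed as $d\to\infty$.

A *learner with $m$ bits* has a state in $\{0,1\}^m$. At each of $n=\sum_\ell n_\ell$ steps it chooses a source that is not exhausted, reads a new sample from it, and updates its state. At the end it outputs unit vectors $\hat u_1,\dots,\hat u_k$. The choices, updates and outputs are arbitrary measurable functions of the state, the pilots, the sources chosen so far and an independent random seed. The updates also depend on the current sample.

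**Remark 1.** A pilot is what a calibration set with known coefficients provides, and $q_0$ may be any positive constant. Some such start is needed in this regime: the proof of Theorem 1(a) also applies when $s_0=0$, and then gives zero recovery.

### 2.2. Asymptotic recovery along any order

Let $\xi\sim\mathcal N(0,1)$ be independent of $z$, and define
$$
\psi(t)=\mathrm E\big\{\mathrm E(z\mid\sqrt t\,z+\xi)^2\big\},\qquad t\ge0 .
$$
Thus $1-\psi$ is the minimum mean square error in a scalar Gaussian channel. We use the following facts from [9]. The function $\psi$ is continuous, is smooth for $t>0$, and satisfies $t/(1+t)\le\psi(t)\le1$. If $\mu_2$ and $\mu_3$ are the second and third posterior central moments of $z$, then
$$
\psi'(t)=\mathrm E\mu_2^2\le \mathrm Ez^4,\qquad \psi''(t)=\mathrm E(\mu_3^2-2\mu_2^3). \tag{2}
$$

Fix a component and write $u$, $\hat u$ and $\theta$ without the index $j$. Set
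$$
\lambda_\ell=\theta^2/\sigma_\ell^2,\qquad \varphi_\ell(q)=\lambda_\ell\,\psi(\lambda_\ell q),\qquad f_\ell(q)=(1-q)^2\varphi_\ell(q).
$$
By (2), each $\varphi_\ell$ is nondecreasing and Lipschitz.

A *schedule* is a measurable map $\pi$ from an interval $[0,T]$ to the probability simplex $\mathcal S_L$ such that $\int\pi_\ell\le c_\ell$ for all $\ell$. It is *complete* if all these inequalities are equalities. Let $Q(\pi)=q(T)$, where
$$
q'(t)=\sum_{\ell=1}^L\pi_\ell(t)f_\ell\{q(t)\},\qquad q(0)=q_0. \tag{3}
$$
An order $\ell_1,\dots,\ell_n$ defines the schedule that puts all its mass on $\ell_i$ during $((i-1)/d,\,i/d]$.

**Theorem 1 (Recovery along an order).**

*(a) Let $U$ be uniformly distributed. For any sequence of learners with $m=o(d^2)$ bits, let $\pi$ be the random schedule that the learner follows. Then, for every $\delta>0$,*
$$
\Pr\big\{\langle\hat u,u\rangle^2>Q(\pi)+\delta\big\}\to0 .
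$$

*(b) For any sequence of deterministic orders, there are learners with $O(d\log d)$ bits that follow these orders and satisfy $\langle\hat u,u\rangle^2-Q(\pi)\to0$ in probability. This holds for all $k$ components and uniformly in $U$.*

Section 4.6 also shows that $Q(\pi)$ is continuous under uniform convergence of the cumulative amounts $\int_0^t\pi_\ell$. Hence every complete schedule can be realized in the limit. In particular, a uniformly shuffled order corresponds to the constant schedule $\pi_\ell\propto c_\ell$.

### 2.3. The best order

**Theorem 2 (Optimal order).** *The maximum $Q^*$ of $Q(\pi)$ over all schedules is attained. It is the unique root in $(q_0,1)$ of*
$$
B(x)=\max_{w\in\mathcal S_L}\left\{\int_{q_0}^x\min_\ell\frac{w_\ell}{f_\ell(q)}\,dq-\sum_{\ell=1}^Lw_\ell c_\ell\right\}. \tag{4}
$$
*A schedule is optimal if and only if it is complete and there are prices $w_1,\dots,w_L>0$ such that, at almost every time, it reads only sources maximizing $\varphi_\ell\{q(t)\}/w_\ell$. Prices that work for one optimal schedule work for all of them.*

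*If $m/(d\log d)\to\infty$ and $m/d^2\to0$, then*
$$
\sup_{\text{learners with }m\text{ bits}}\ \inf_U\ \mathrm E\langle\hat u,u\rangle^2\to Q^*. \tag{5}
$$

The supremum in (5) includes learners that choose the order adaptively. An order fixed in advance attains the limit.

### 2.4. When the cleanest samples should come first

The *cleanest-first* schedule exhausts sources $1,\dots,L$ in turn, and the *noisiest-first* schedule does the reverse. Their merits are governed by the elasticity
$$
\mathcal E(t)=t\psi'(t)/\psi(t).
$$

**Theorem 3 (Sorted orders).**

*(a) Fix the law of $z$. Cleanest-first is optimal for all $L$, $\theta$, $\sigma_\ell$, $c_\ell$ and $q_0$ if and only if $\mathcal E$ is nonincreasing on $(0,\infty)$. In that case noisiest-first minimizes $Q$ among complete schedules.*

*(b) This condition holds for Gaussian and for Rademacher coefficients.*

*(c) Suppose that $z$ is bounded and $(\mathrm Ez^3)^2>2$. There is $t_0>0$, depending only on the law of $z$, such that whenever $\theta^2/\sigma_1^2\le t_0$, noisiest-first is the unique best complete schedule and cleanest-first is the unique worst. There are also parameters with $L=2$ for which every optimal schedule begins and ends with the noisier source.*

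Uniqueness is up to null sets of times. Under the condition in (a), one order is optimal for all components at once, and choosing it requires only a ranking of the sources.

### 2.5. Importance of the order

By "$\kappa$ times the data" we mean that every $c_\ell$ is multiplied by $\kappa$ and the pilot is unchanged.

**Theorem 4 (Cost of shuffling).**

*(a) For any parameters, the shuffled schedule with $L$ times the data has $Q\ge Q^*$.*

*(b) Let $z$ be Gaussian, $L\ge2$ and $\delta\in(0,1)$. There are $\theta$, $\sigma_\ell$, $c_\ell$ and $q_0>0$ for which all of the following hold:*

- *cleanest-first has $Q\ge1-\delta$;*
- *the shuffled schedule with $L-\delta$ times the data has $Q\le\delta$;*
- *noisiest-first with $1/\delta$ times the data has $Q\le\delta$.*

By Theorem 1, the first recovery in (b) is achieved with $O(d\log d)$ bits. The other two limit every learner with $o(d^2)$ bits, including learners that buffer and rearrange samples.

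## 3. Impact of parameters

### 3.1. Impact of the noise variances

For Gaussian coefficients, $\psi(t)=t/(1+t)$. In terms of the odds $s=q/(1-q)$, reading source $\ell$ gives
$$
\frac{d\log s}{dt}=\frac{\lambda_\ell^2}{1+(1+\lambda_\ell)s}. \tag{6}
$$
Exhausting that source therefore moves $s$ to the solution $s^+$ of
$$
\log(s^+/s)+(1+\lambda_\ell)(s^+-s)=c_\ell\lambda_\ell^2. \tag{7}
$$
A source multiplies the odds while $s\ll1/(1+\lambda_\ell)$, and only adds to them afterwards. Cleaner sources leave the multiplicative regime sooner, which is why they should be used first.

For example, take $\theta=1$, $s_0=10^{-4}$, $(\sigma_1^2,\sigma_2^2)=(0.01,1)$ and $(c_1,c_2)=(0.00056,6.6)$. Fewer than one sample in $10^4$ is clean. By (7), the recovery is about $0.50$ if these samples come first and about $0.10$ if they come last.

The right side of (6) is increasing and convex in $\lambda_\ell$. So for Gaussian coefficients, shuffled heteroscedastic data do at least as well as homoscedastic data with the same average noise variance, and sorted data do at least as well again. For unweighted PCA the comparison goes the other way [10, Theorem 2].

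### 3.2. Impact of the coefficient distribution

If $z$ takes two values with probabilities $p$ and $1-p$, the data for $k=1$ form two clusters, and $(\mathrm Ez^3)^2=(1-2p)^2/\{p(1-p)\}$. Balanced clusters should always be read cleanest-first. If the smaller cluster has probability below $1/2-1/\sqrt{12}\approx0.21$, sufficiently noisy data should be read noisiest-first. The same skewness criterion signals discontinuous transitions in low-rank matrix estimation [12].

### 3.3. Impact of memory

Without a pilot, the recovery of optimally weighted PCA [11], when positive, solves
$$
q/(1-q)=\sum_\ell c_\ell\varphi_\ell(q)
$$
with the Gaussian $\psi$. Equation (3) says that the odds grow at rate $\sum_\ell\pi_\ell\varphi_\ell(q)$. Thus a stored sample contributes $\varphi_\ell/d$ evaluated at the final recovery. With $o(d^2)$ bits, it contributes $\varphi_\ell/d$ evaluated at the recovery when it was read.

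## 4. Proof of Theorem 1

Sections 4.1–4.5 prove part (a). We follow the squared norm of the Fisher score of the learner's history, and show that it grows no faster than the odds $s(t)=q(t)/\{1-q(t)\}$. We control its excess over $s(t)$, and not merely its mean. This is what permits an adaptive order. Section 4.6 proves part (b).

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Let $P_u=I_d-uu^\top$ and $r(s)=s/(1+s)$.

### 4.1. Reduce to one component and divide the stream into phases

Reveal the other $k-1$ components. Then $u$ is uniform on the unit sphere of their orthogonal complement. The other pilots, and the projections of all observations onto the revealed span, are independent of $u$ and of the remaining projections. They can be included in the seed. Replacing $d$ by $d-k+1$ changes $Q(\pi)$ by $O(1/d)$, so we may assume $k=1$. Our bounds are uniform over learners, so we may also fix the seed.

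Fix a small $\gamma>0$ and divide the steps into phases of length $b=\lfloor\gamma d\rfloor$; the last may be shorter. Constants $C$ depend only on the model. We write $o_*(1)$ for a quantity whose absolute value has an upper limit, as $d\to\infty$, that tends to zero with $\gamma$, uniformly over learners and phases.

For each phase, draw $b$ fresh samples from every source. Let the learner read them in sequence as it requests them, and discard those left unread. This does not change the law of the process. After dividing each sample by its $\sigma_\ell$, the $Lb$ samples form a matrix
$$
Y=u\zeta^\top+G .
$$
Here $G$ is standard normal and $\zeta_i=\sqrt{\lambda_{\ell(i)}}\,z_i$, where $\ell(i)$ is the source of column $y_i$. We have $\mathrm E|\zeta|^4\le Cb^2$.

Let $M$ consist of the order followed during the phase and the state at its end. Let $W$ consist of the pilot and the values of $M$ from all earlier phases. Then $(\zeta,G)$ is independent of $(u,W)$, and $M$ is a function of $(W,Y)$. For large $d$, its entropy satisfies
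$$
H(M)\le m\log2+b\log L\le b^2. \tag{8}
$$
This is the only use of the memory bound.

The value of $M$ determines the set $J$ of columns that were read, which is a union of one initial segment from each source. For a vector $x$, let $x_J$ be $x$ with its entries outside $J$ set to zero.

Define the Fisher score and its normalized size by
$$
\rho=\nabla_u\log p(W\mid u),\qquad S=|\rho|^2/(d-1)^2,
$$
with the gradient taken on the sphere. For almost every $W$, the likelihood is positive and continuously differentiable, because the noise is Gaussian.

Given $W$, the event that $M$ takes a specified value depends only on the corresponding columns $J$. Differentiating its probability shows that the phase changes $\rho$ by
$$
\Delta=P_u\,\mathrm E(Y\zeta_J\mid u,W,M)=P_u\,\mathrm E(G\zeta\mid u,W,M). \tag{9}
$$
The second form gives $\mathrm E(\Delta\mid u,W)=0$ and $\mathrm E|\Delta|^2\le Cbd$. The pilot has score $\sqrt{s_0d}\,P_ug_1$. The increments are orthogonal, so in every phase
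$$
\mathrm E|\rho|^2\le Cd^2,\qquad \mathrm E|\langle\rho,\Delta\rangle|\le\mathrm E|\langle\rho,G\zeta\rangle|\le Cd\sqrt b. \tag{10}
$$

Finally, let $s$ and $s^+$ be the odds in (3) at the start and end of the phase, along the realized order. They are functions of $W$ and $(W,M)$, respectively. Since $s'(t)=\sum_\ell\pi_\ell\varphi_\ell(q)$ and each $\varphi_\ell$ is nondecreasing,
$$
s^+\ge s+\Phi/d,\qquad \Phi=\sum_{i\in J}\varphi_{\ell(i)}\{r(s)\}. \tag{11}
$$

### 4.2. Bound the recovery by the score

For the analysis we add two weak observations,
$$
V=\sqrt{ad}\,u+g,\qquad Z=\sqrt{a'}\,\zeta+g'.
$$
Here $a$ and $a'$ are uniform on $[0,\sqrt\gamma]$, the vectors $g$ and $g'$ are standard normal, and all four are independent of each other and of the rest. Set
$$
\mathcal F=(W,a,a',V),\qquad\mathcal D=(\mathcal F,Y,Z),\qquad\bar u=\mathrm E(u\mid\mathcal F),\qquad\hat\zeta=\mathrm E(\zeta\mid\mathcal D).
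$$

**Lemma 1.** *For every unit vector $e$ that is a function of $W$,*
$$
\mathrm E\big\{|\langle e,u\rangle|-\sqrt{r(s)}\big\}_+^2\le\mathrm E(S-s)_++\frac2{d-1}. \tag{12}
$$
*Moreover,*
$$
\mathrm E\big\{|\bar u|^2-r(s)\big\}_+\le\mathrm E(S-s)_++C\gamma^{1/4}. \tag{13}
$$

*Proof.* Put $\tau=\langle e,u\rangle$. For a Lipschitz function $\chi$, the tangent field $\chi(\tau)P_ue$ has divergence $\chi'(\tau)(1-\tau^2)-(d-1)\tau\chi(\tau)$. The prior is uniform, so $\rho$ is also the gradient of the log posterior. Integration by parts gives
$$
(d-1)\,\mathrm E\{\tau\chi(\tau)\mid W\}=\mathrm E\{\chi'(\tau)(1-\tau^2)+\chi(\tau)\langle e,\rho\rangle\mid W\}. \tag{14}
$$
Also, $|\langle e,\rho\rangle|\le\sqrt{1-\tau^2}\,|\rho|$.

Take $\chi(\tau)=\operatorname{sign}(\tau)\{|\tau|-\sqrt{r(s)}\}_+$. Where $\chi\ne0$,
$$
\sqrt{1-\tau^2}\sqrt S\le\sqrt{r(s)}+(\sqrt S-\sqrt s)_+ .
$$
Hence $\mathrm E\chi^2\le(d-1)^{-1}+\mathrm E\{|\chi|(\sqrt S-\sqrt s)_+\}$. Using $2xy\le x^2+y^2$ and $(\sqrt S-\sqrt s)_+^2\le(S-s)_+$ yields (12).

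Given $\mathcal F$, the posterior score is $\rho+\rho_V$ with $\rho_V=\sqrt{ad}\,P_ug$. Apply the analogue of (14) with $\chi=1$ and $e=\bar u/|\bar u|$. By Cauchy–Schwarz,
$$
(d-1)^2|\bar u|^2\le(1-|\bar u|^2)\,\mathrm E(|\rho+\rho_V|^2\mid\mathcal F).
$$
That is, $|\bar u|^2\le r\{\mathrm E(|\rho+\rho_V|^2\mid\mathcal F)/(d-1)^2\}$, which is also true when $\bar u=0$. By (10),
$$
\mathrm E\big||\rho+\rho_V|^2-|\rho|^2\big|\le C\gamma^{1/4}d^2 .
$$
Since $r$ is increasing and $1$-Lipschitz, Jensen's inequality gives (13). ∎

### 4.3. Predict the coefficients

We use the vector form of the first identity in (2); see [6]. Let $X$ be square integrable, let $O$ be any observation, and let $g$ be standard normal and independent of $(X,O)$. Then $F(t)=\mathrm E|\mathrm E(X\mid O,\sqrt tX+g)|^2$ takes values in $[0,\mathrm E|X|^2]$, and
$$
F'(t)=\mathrm E\big|\operatorname{Cov}(X\mid O,\sqrt tX+g)\big|^2,\qquad t>0. \tag{15}
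$$
Averaging (15) over $a'$ and over $a$ gives
$$
\mathrm E|\operatorname{Cov}(\zeta\mid\mathcal D)|^2\le Cb/\sqrt\gamma,\qquad\mathrm E|\operatorname{Cov}(u\mid\mathcal F)|^2\le1/(d\sqrt\gamma). \tag{16}
$$

The next lemma says that the whole phase predicts each coefficient essentially no better than the projection of its own sample onto $\bar u$.

**Lemma 2.**
$$
\mathrm E\Big\{|\hat\zeta_J|^2-\sum_{i\in J}\varphi_{\ell(i)}(|\bar u|^2)\Big\}_+\le b\,o_*(1).
$$

*Proof.* We first leave out one sample. Let $\mathcal F_i$ consist of $\mathcal F$ and all $(y_j,\zeta_j,Z_j)$ with $j\ne i$, and let $\bar u_i=\mathrm E(u\mid\mathcal F_i)$. As information about $u$, these extra variables amount to one Gaussian observation with signal-to-noise ratio $\beta=\sum_{j\ne i}\zeta_j^2$. Take $X=u$ and $O=W$ in (15). Since $F$ is nondecreasing with values in $[0,1]$, averaging over $a$ gives
$$
\mathrm E|\bar u_i-\bar u|^2=\mathrm E\{F(ad+\beta)-F(ad)\}\le\frac{\mathrm E\beta}{d\sqrt\gamma}\le C\sqrt\gamma,
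$$
$$
\mathrm E|\operatorname{Cov}(u\mid\mathcal F_i)|^2=\mathrm EF'(ad+\beta)\le\frac1{d\sqrt\gamma}.
$$
Thus $A_i=\mathrm E\{(u-\bar u)(u-\bar u)^\top\mid\mathcal F_i\}$ satisfies $\mathrm E|A_i|=o_*(1)$.

Let $\nu_i$ be the conditional law of $(\zeta_i,y_i,Z_i)$ given $\mathcal F_i$. Let $\nu_i^0$ be the law in which $\zeta_i$ has its prior distribution, $y_i\sim\mathcal N(\zeta_i\bar u,I_d)$, and $Z_i$ is an independent standard normal variable.

Given $\zeta_i=x$, the $\chi^2$ divergence between the two laws of $y_i$ is
$$
\mathrm E\big[\exp\{x^2\langle u'-\bar u,u''-\bar u\rangle\}\mid\mathcal F_i\big]-1\le x^2e^{4x^2}|A_i|,
$$
where $u'$ and $u''$ are independent posterior draws. The two laws of $Z_i$ differ by at most $|x|\gamma^{1/4}$ in total variation. Integrating over $x$ by bounded convergence, the distance $\eta_i=\mathrm{TV}(\nu_i,\nu_i^0)$ satisfies $\mathrm E\eta_i=o_*(1)$.

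Next we compare the posterior means. Fix $K\ge1$ and let $\zeta_i^K$ be $\zeta_i$ clipped to $[-K,K]$. Then $\mathrm E(\zeta_i-\zeta_i^K)^2\le C/K^2$. Let $h_i$ and $\tilde\zeta_i$ be the posterior means of $\zeta_i^K$ given $(y_i,Z_i)$ under $\nu_i$ and $\nu_i^0$, respectively.

The function $(\zeta_i^K-\tilde\zeta_i)^2-(\zeta_i^K-h_i)^2$ is bounded by $4K^2$ in absolute value. Its mean under $\nu_i^0$ is nonpositive, and its mean under $\nu_i$ equals that of $(h_i-\tilde\zeta_i)^2$. Therefore
$$
\mathrm E(h_i-\tilde\zeta_i)^2\le8K^2\,\mathrm E\eta_i .
$$
Now $\tilde\zeta_i$ is a function of $\mathcal D$, and $\mathcal D$ is a function of $(\mathcal F_i,y_i,Z_i)$. By Jensen's inequality, $\mathrm E(\hat\zeta_i-\tilde\zeta_i)^2\le C/K^2+o_*(1)$ for fixed $K$. Cauchy–Schwarz then gives
$$
\mathrm E\big||\hat\zeta_J|^2-|\tilde\zeta_J|^2\big|\le b\{C/K+o_*(1)\}. \tag{17}
$$

It remains to bound $|\tilde\zeta_J|^2$. Let $e=\bar u/|\bar u|$, or any fixed unit vector if $\bar u=0$. The variable $\tilde\zeta_i$ depends on $y_i$ only through $\langle e,y_i\rangle$. Given $(\mathcal F,u)$, this projection is $\zeta_i\langle e,u\rangle$ plus standard normal noise. Under $\nu_i^0$ it is $\zeta_i|\bar u|$ plus standard normal noise. Hence
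$$
\mathrm E(\tilde\zeta_i^2\mid\mathcal F,u)\le\varphi_{\ell(i)}(|\bar u|^2)+C/K+CK^2|\langle e,u-\bar u\rangle|.
$$
The last term has mean $o(1)$ by (16).

Given $(\mathcal F,u)$, the variables $\tilde\zeta_i^2$ are independent and bounded by $K^2$. By Doob's inequality, the largest absolute centered partial sum within each source has mean at most $CK^2\sqrt b$. Since $J$ is a union of initial segments, this bounds the centered sum over $J$ however $J$ was chosen. Combining with (17) bounds the quantity in the lemma by $b\{C/K+o_*(1)\}$, and $K$ is arbitrary. ∎

### 4.4. Show that only the predicted coefficients contribute

The increment (9) involves the true coefficients. We now show that the part $\zeta-\hat\zeta$ contributes almost nothing. The difficulty is that (9) conditions on $u$, which carries information about $\zeta-\hat\zeta$. We handle this by placing the true parameters among $b$ exchangeable copies.

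Let $\omega^1=(u,\zeta)$. Given $\mathcal D$, draw $\omega^2,\dots,\omega^b$ from the posterior of $(u,\zeta)$, independently of each other and of $\omega^1$. Write $\omega^j=(u^j,\zeta^j)$ and define
$$
\bar Y=\mathrm E(Y\mid\mathcal F,M,\omega^1,\dots,\omega^b).
$$
The variables $u$, $W$, $M$ and $\zeta_J$ are functions of the conditioning variables. So (9), the tower property and Jensen's inequality give
$$
|\Delta|^2\le\mathrm E(|\bar Y\zeta_J|^2\mid u,W,M). \tag{18}
$$

**Lemma 3.** *For large $d$, $\ \mathrm E\{|\bar Y\zeta_J|^2-d|\hat\zeta_J|^2\}_+\le C\gamma^{1/8}bd$.*

*Proof.* We first bound $\bar Y$ in two norms. Write $\mathcal I$ for mutual information. Comparing $(Y,Z)$ with pure noise gives $\mathcal I(\omega^1;Y,Z\mid\mathcal F)\le\mathrm E|\zeta|^2\le Cb$. The copies are conditionally independent given $\mathcal D$, so (8) gives
$$
\mathcal I(Y;M,\omega^1,\dots,\omega^b\mid\mathcal F)\le H(M)+b\,\mathcal I(\omega^1;Y,Z\mid\mathcal F)\le Cb^2 .
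$$
The law of $Y$ given $\mathcal F$ has relative entropy at most $\mathrm E|\zeta|^2/2$ with respect to the standard normal law. The squared norm of the mean of any law is at most twice its relative entropy with respect to that law. The chain rule therefore yields
$$
\mathrm E|\bar Y|^2\le Cb^2. \tag{19}
$$

Next, $\|Y\|\le\|G\|+|\zeta|$ and $\Pr(\|G\|>\sqrt d+\sqrt{Lb}+t)\le e^{-t^2/2}$. By Jensen's inequality,
$$
\|\bar Y\|\le\sqrt d+N,\qquad\mathrm EN^4\le Cb^2, \tag{20}
$$
for some random $N\ge0$.

If $N\le\sqrt d$, then $|\bar Y^\top\bar Y|^2\le4d|\bar Y|^2$. Otherwise, $|\bar Y^\top\bar Y|^2\le Lb(2N)^4$. By (19) and (20),
$$
\mathrm E|\bar Y^\top\bar Y|^2\le Cdb^2. \tag{21}
$$

Now put $x^j=(\zeta^j-\hat\zeta)_J$ and $\Xi=b^{-1}\sum_{j=1}^bx^j(x^j)^\top$. The set $J$ is a function of $\mathcal D$, so the $x^j$ are centered and iid given $\mathcal D$. By (16),
$$
\mathrm E|\Xi|^2\le\frac{\mathrm E|x^1|^4}{b}+\mathrm E|\operatorname{Cov}(\zeta\mid\mathcal D)|^2\le Cb/\sqrt\gamma .
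$$
The copies are exchangeable, and $\bar Y$ is symmetric in them. Together with (21), this gives
$$
\mathrm E|\bar Yx^1|^2=\mathrm E\operatorname{tr}(\bar Y^\top\bar Y\,\Xi)\le C(db^3/\sqrt\gamma)^{1/2}\le C\gamma^{1/4}bd .
$$

Finally, $|\bar Y\zeta_J|\le\sqrt d\,|\hat\zeta_J|+R$ with $R=N|\hat\zeta|+|\bar Yx^1|$. We have $\mathrm ER^2\le C\gamma^{1/4}bd$ and $\mathrm E|\hat\zeta|^2\le Cb$. Squaring and applying Cauchy–Schwarz proves the lemma. ∎

### 4.5. Iterate over the phases

Let $D=\mathrm E(S-s)_+$ at the start of a phase, and let $D^+$ be the same quantity at its end. The functions $\varphi_\ell$ are nondecreasing and Lipschitz, so (13) gives
$$
\mathrm E\Big\{\sum_{i\in J}\varphi_{\ell(i)}(|\bar u|^2)-\Phi\Big\}_+\le b\{CD+o_*(1)\}.
$$
Since $\Phi$ is a function of $(W,M)$, we may apply (18), Jensen's inequality, Lemma 3 and Lemma 2 in turn:
$$
\mathrm E(|\Delta|^2-d\Phi)_+\le\mathrm E(|\bar Y\zeta_J|^2-d\Phi)_+\le bd\{CD+o_*(1)\}.
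$$
The new value of $S$ is $S+(2\langle\rho,\Delta\rangle+|\Delta|^2)/(d-1)^2$. By (10) and (11),
$$
D^+\le(1+C\gamma)D+\gamma\,o_*(1).
$$

Initially $S=s_0d\,|P_ug_1|^2/(d-1)^2$, so $D=o(1)$. There are at most $C/\gamma$ phases, so $D=o_*(1)$ after the last one.

The output $\hat u$ is a function of the final history, and the final value of $r(s)$ is $Q(\pi)$. By (12),
$$
\mathrm E\big\{|\langle\hat u,u\rangle|-\sqrt{Q(\pi)}\big\}_+^2=o_*(1).
$$
The left side does not depend on $\gamma$, so it tends to zero. This proves part (a).

### 4.6. Attain the bound

Return to general $k$, fix a deterministic order, and keep the phases of length $b$. For the component $u=u_j$, the learner maintains a vector $x$ and a deterministic number $s$ such that
$$
\langle x,u_l\rangle=s\,\mathbf 1\{l=j\}+o_P(1)\quad(1\le l\le k),\qquad|x|^2=s^2+s+o_P(1). \tag{22}
$$
This holds initially with $x=\sqrt{s_0/d}\,v_j$ and $s=s_0$.

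In a phase, let $e=x/|x|$ and $q=r(s)$. Let $h_\ell(t)$ be the posterior mean of $\zeta=\sqrt{\lambda_\ell}\,z$ given $\sqrt q\,\zeta+\xi=t$. With samples divided by their noise levels and sums taken over the phase, set
$$
\alpha=\frac1d\sum_i\varphi_{\ell_i}(q),\qquad x^+=x+\alpha\sqrt q\,e+\frac1d\sum_ih_{\ell_i}(\langle e,y_i\rangle)P_ey_i,\qquad s^+=s+\alpha. \tag{23}
$$

The function $h_\ell$ is continuous and has at most linear growth. Indeed, the likelihood decreases with $|t-\sqrt q\zeta|$, so the posterior mean of this distance is at most its prior mean.

Write $h_i=h_{\ell_i}(\langle e,y_i\rangle)$, and let $z_{il}$ be the $l$th coefficient of sample $i$. Given $x$, the samples are independent. By (22), dominated convergence and Chebyshev's inequality,
$$
\frac1d\sum_ih_i^2=\alpha+o_P(1),\qquad\frac1d\sum_ih_i\frac{\theta_lz_{il}}{\sigma_{\ell_i}}=\alpha\,\mathbf 1\{l=j\}+o_P(1).
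$$
For $l\ne j$ this uses that the coefficients are independent and centered.

Given $x$, the vectors $P_e\varepsilon_i$ are independent of the $h_i$. Also $P_eu=u-\sqrt q\,e+o_P(1)$. Thus
$$
x^+=x+\alpha u+\sqrt{\alpha/d}\,g+o_P(1)
$$
in norm, with $g$ standard normal and independent of $x$. This proves (22) for the next phase. The number of phases is bounded for fixed $\gamma$, so the final $x/|x|$ has recovery $r(s)+o_P(1)$, uniformly in $U$.

The learner stores $x$ and the running sum in (23) on a grid of mesh $d^{-2}$ in $[-d,d]^d$. Overflow has vanishing probability, and rounding contributes $O(d^{-1/2})$ in norm per phase. Running one copy for each component uses $O(d\log d)$ bits.

The recursion for $s$ is Euler's scheme for the odds in (3). Its error is $O(\gamma)$ uniformly over schedules, because the functions $\varphi_\ell\circ r$ are bounded and Lipschitz. Letting $\gamma\to0$ sufficiently slowly proves part (b). The scheme depends continuously on the amounts read from each source in each phase, which also proves the continuity of $Q$ stated in Section 2.2. ∎

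## 5. Proof of Theorem 2

The functions $f_\ell$ are positive on $[q_0,1)$, so we may use $q$ as the time variable. For a schedule ending at $x$, set $\alpha_\ell=\pi_\ell f_\ell/\sum_j\pi_jf_j$. The amount read from source $\ell$ is
$$
\int_0^T\pi_\ell\,dt=\int_{q_0}^x\frac{\alpha_\ell(q)}{f_\ell(q)}\,dq. \tag{24}
$$
Conversely, any measurable $\alpha:[q_0,x]\to\mathcal S_L$ whose amounts (24) are at most $c_\ell$ defines a schedule ending at $x$, through $dt=\sum_\ell(\alpha_\ell/f_\ell)\,dq$.

As $\alpha$ ranges over all measurable maps into $\mathcal S_L$, the vectors (24) form a convex set, which is compact by weak-$*$ compactness. The minimum over this set of the inner product with $w\ge0$ is $\int_{q_0}^x\min_\ell(w_\ell/f_\ell)\,dq$. By the separating hyperplane theorem, the set contains a vector dominated by $(c_1,\dots,c_L)$ if and only if $B(x)\le0$.

The function $B$ is continuous and nondecreasing, with $B(q_0)<0$ and $B(x)\to\infty$ as $x\to1$. If $B(x)\ge0$, every maximizer in (4) has positive entries, since otherwise the integral vanishes. Hence $B$ is strictly increasing from that point on. It therefore has a unique root, and this root is the attained maximum $Q^*$.

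For any positive $w$ and any schedule ending at $x$,
$$
\sum_\ell w_\ell c_\ell\ \ge\ \int_{q_0}^x\sum_\ell\alpha_\ell\frac{w_\ell}{f_\ell}\,dq\ \ge\ \int_{q_0}^x\min_\ell\frac{w_\ell}{f_\ell}\,dq. \tag{25}
$$
Both inequalities are equalities exactly when the schedule is complete and reads only maximizers of $\varphi_\ell/w_\ell$. The last integral is strictly increasing in $x$. So a schedule with equality is optimal, and every other optimal schedule then has equality for the same $w$. Conversely, a maximizer in (4) at $Q^*$ gives equality for every optimal schedule.

Finally, the infimum over $U$ in (5) is at most the average over uniform $U$, so Theorem 1(a) gives the upper bound. Theorem 1(b), applied to orders approximating an optimal schedule, gives the lower bound. ∎

## 6. Proof of Theorem 3

### 6.1. Compare sources with monotone ratios

We use a single-crossing argument. Suppose the sources are numbered so that every ratio $f_\ell/f_{\ell+1}$ is nonincreasing on an interval containing all trajectories.

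Read the sources in the order $1,\dots,L$, and let $x_\ell$ be the recovery when source $\ell$ is exhausted, with $x_0=q_0$. Choose positive prices with
$$
w_\ell/w_{\ell+1}=f_\ell(x_\ell)/f_{\ell+1}(x_\ell).
$$
Then $f_\ell/w_\ell\ge f_{\ell+1}/w_{\ell+1}$ to the left of $x_\ell$, and the reverse holds to the right. So source $\ell$ maximizes $f_j/w_j$ on $[x_{\ell-1},x_\ell]$. By Theorem 2 this order is optimal.

For the order $L,\dots,1$, choose prices in the same way at its own switching points. The source being read now always maximizes $w_j/f_j$. Any complete schedule ending at $x$ satisfies
$$
\sum_\ell w_\ell c_\ell\le\int_{q_0}^x\max_\ell\frac{w_\ell}{f_\ell}\,dq
$$
by (24), and this order gives equality. It therefore has the smallest endpoint.

If the ratios are strictly decreasing, the extremizing source is unique away from the switching points. The best and worst schedules are then unique.

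### 6.2. Prove the criterion

We have
$$
q\,\frac{d}{dq}\log\frac{f_\ell(q)}{f_j(q)}=\mathcal E(\lambda_\ell q)-\mathcal E(\lambda_jq). \tag{26}
$$
If $\mathcal E$ is nonincreasing, Section 6.1 applies with the cleanest source first.

Otherwise there are $t_1>t_2$ with $\mathcal E(t_1)>\mathcal E(t_2)$. Take $L=2$, $q_0=1/2$ and $\lambda_\ell=2t_\ell$. By (26), $f_2/f_1$ is strictly decreasing near $q_0$. If $c_1$ and $c_2$ are small, all trajectories stay in that neighborhood, and noisiest-first is uniquely optimal. This proves (a).

### 6.3. Verify the criterion for Gaussian and Rademacher coefficients

For Gaussian $z$, $\mathcal E(t)=1/(1+t)$.

For Rademacher $z$, (2) and a Gaussian change of measure give
$$
\psi'(t)=\mathrm E\operatorname{sech}^4(t+\sqrt t\,\xi)=e^{-t/2}\,\mathrm E\operatorname{sech}^3(\sqrt t\,\xi).
$$
Substitute $t=e^x$ and $|\xi|=e^y$. The density of $y$ is proportional to $\exp(y-e^{2y}/2)$, which is log-concave. The function $\operatorname{sech}^3(e^{x/2+y})$ is jointly log-concave. By Prékopa's theorem, marginals of log-concave functions are log-concave, so $\psi'(e^x)$ is log-concave.

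A second application shows that $\psi(e^x)=\int_{-\infty}^x\psi'(e^y)e^y\,dy$ is log-concave. Its logarithmic derivative is $\mathcal E(e^x)$, which is therefore nonincreasing. This proves (b).

### 6.4. Treat skewed coefficients

For bounded $z$, the expressions in (2) extend continuously to $t=0$. They give $\psi'(0)=1$ and $\psi''(0)=(\mathrm Ez^3)^2-2$. Thus
$$
\mathcal E(t)=\psi'(t)\Big/\int_0^1\psi'(tx)\,dx
$$
is continuously differentiable up to $0$, with $\mathcal E(0)=1$ and $\mathcal E'(0)=\psi''(0)/2>0$. It is strictly increasing on some interval $[0,t_0]$.

If $\lambda_1\le t_0$, then by (26) Section 6.1 applies with the noisiest source first and with strictly decreasing ratios. This proves the first claim of (c).

For the second claim, let $R(t)=\psi(2t)/\psi(t)$. We have $R(0^+)=2$ and $R(\infty)=1$. Also $R>2$ for small $t$, because $\mathcal E>1$ there. So there are $\beta>2$ and $0<t_1<t_2<t_3$ with
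$$
R(t_1)<\beta,\qquad R(t_2)>\beta,\qquad R(t_3)<\beta .
$$
Set $\lambda_2=2t_3$, $\lambda_1=2\lambda_2$ and $q_0=t_1/\lambda_2$. Then $\varphi_1(q)/\varphi_2(q)=2R(\lambda_2q)$.

On $[q_0,1/2]$, read source $1$ exactly when $R(\lambda_2q)>\beta$, and define $c_1,c_2>0$ to be the resulting amounts (24). By Theorem 2 this schedule is optimal, with prices $(2\beta,1)$. Every optimal schedule obeys these prices, so it reads only source $2$ near $q_0$ and near $1/2$. ∎

## 7. Proof of Theorem 4

After rescaling time, the shuffled schedule with $\kappa$ times the data solves $q'=\sum_\ell c_\ell f_\ell(q)$ on $[0,\kappa]$.

Let $\alpha$ represent an optimal schedule for the original data, as in (24). The time that the shuffled flow needs to reach $Q^*$ is
$$
\int_{q_0}^{Q^*}\frac{dq}{\sum_jc_jf_j}\le\sum_{\ell=1}^L\int_{q_0}^{Q^*}\frac{\alpha_\ell}{c_\ell f_\ell}\,dq\le L .
$$
This proves (a).

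For (b), let $K$ be large and define
$$
a_\ell=K^{L-\ell+1},\qquad s_L=1/\delta,\qquad s_{\ell-1}=s_\ell e^{-a_\ell},\qquad\lambda_\ell=1/s_\ell .
$$
This fixes the pilot strength $s_0$ and, with $\theta=1$, the noise variances $\sigma_\ell^2=s_\ell$. Use (7) to choose $c_\ell$ so that source $\ell$ carries the odds from $s_{\ell-1}$ to $s_\ell$. Cleanest-first then has recovery $1/(1+\delta)\ge1-\delta$.

The following limits are taken as $K\to\infty$. By (7), $c_\ell\lambda_\ell^2=a_\ell+O(1)$. By (6), the shuffled flow satisfies
$$
\frac{d\log s}{dt}\le\sum_{j=1}^L\{a_j+O(1)\}\min(1,s_j/s).
$$
Consider the interval $s_{\ell-1}e^{\sqrt K}\le s\le\min(s_\ell,\delta)$. On it, the terms with $j<\ell$ sum to $O(K^Le^{-\sqrt K})$, and the others sum to at most $a_\ell\{1+o(1)\}$. The interval has logarithmic length $a_\ell\{1-o(1)\}$, so crossing it takes time at least $1-o(1)$.

These $L$ intervals are disjoint. Reaching $s=\delta$ therefore takes time at least $L-o(1)$. For large $K$, at time $L-\delta$ we still have $q\le s\le\delta$.

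Finally, consider noisiest-first with $1/\delta$ times the data. Sources $L,\dots,2$ raise $\log s$ by $O(K^{L-1})<a_1$, which leaves $s\le s_1$. Source $1$ has $ds/dt\le\lambda_1$, so it adds at most $c_1\lambda_1/\delta=O(K^Ls_1)$. Since $s_1\le e^{-K}/\delta$, the final odds tend to zero. Any sufficiently large fixed $K$ proves (b). ∎

## 8. Discussion and extensions

For one-pass learners with subquadratic memory and a pilot estimate, the best use of heteroscedastic data from model (1) reduces to a one-dimensional allocation problem. Each source should be read at the recovery levels where it is most useful relative to the others. For Gaussian and Rademacher coefficients this means sorting by noise variance. For strongly skewed coefficients it can mean the reverse, and no such learner removes the difference.

When $k=1$, the proofs of Theorems 1 and 2 do not use that the coefficient laws of the sources are rescalings of each other. They apply to sources $y=\zeta u+\varepsilon$ with arbitrary nondegenerate laws of $\zeta$ having finite fourth moments, with $\varphi_\ell(q)=\mathrm E\{\mathrm E(\zeta\mid\sqrt q\,\zeta+\xi)^2\}$. This includes data grouped by coefficient size as well as by noise variance.

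Several questions remain. We have not treated unknown amplitudes or coefficient laws, noise levels that change with $d$, non-Gaussian noise, or repeated passes. With memory proportional to $d^2$, a learner can hold part of the data for later use. It would be interesting to know how quickly the advantage of a good order disappears as that memory grows.
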